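# Unavoidable sampling errors in information measures based on equipopulated bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** When neuronal responses are grouped into equipopulated bins, the bin edges are themselves estimated from the data. The bias correction of Panzeri and Treves treats such fluctuations as subleading. We show that they can dominate the error, and that no estimator avoids them. Consider $N$ trials, $2\le S\le\sqrt N$ equiprobable stimuli, and the information carried by $R\ge4$ equiprobable bins of a scalar response. For $\delta=R/\sqrt N\le1$, the least worst-case root mean square error is of order $\delta\log(e/\delta)$. Thus $N\gg R^2$ trials are needed, whereas for fixed $S$ and known edges $N\gg R/\log R$ suffice. For even $S$ and $R$, as $R\to\infty$ and $\delta\to0$, no estimator improves the worst-case error of the uncorrected one by more than 16%. For small $\delta$, every estimator with standard deviation at most one has worst-case bias at least of order $\delta\sqrt{\log(1/\delta)}$. For fixed $S$ we construct an estimator attaining this order.

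## 1. Introduction

A measurement of the information in a neuronal response usually begins by dividing the responses into bins. A common choice is to put the same number of trials in every bin. This needs no knowledge of the response scale and is offered by standard software (Magri *et al* 2009). It is also the choice made in the simulations of Panzeri and Treves (1996), who calculated the leading sampling bias for several regularizations and recommended using about as many bins as there are trials per stimulus.

Their calculation holds the regularization fixed. A footnote to their section 3.2 assumes that, when its parameters are taken from the data, their fluctuations matter only at higher order. Here we determine the worst-case cost of these fluctuations for equipopulated bins, and how much of it a better correction could remove. The cost is large and very little of it can be removed. Our lower bounds apply to every estimator, including those that never form a histogram.

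## 2. Information measures with equipopulated bins

Let $s$ be one of $S\ge2$ equiprobable stimuli. Let $r$ be a real response whose distribution has no atoms; spike counts fit this description once ties are broken at random. If $F$ is the distribution function of $r$, then $u=F(r)$ is uniform on $[0,1]$. The *true bin* is $i=\lceil Ru\rceil$, and the quantity to be measured is
$$I_R=I(s;i).$$
This is what equipopulated binning returns with unlimited data. Information is in nats, $h$ is the binary entropy function, and $R\ge4$ throughout.

The experiment has $N\ge R$ independent trials, and we put $N_s=N/S$. In the *random design* the stimuli are drawn uniformly. In the *balanced design* each is presented exactly $N_s$ times. Results hold for both unless stated otherwise.

A trial has *empirical bin* $i'=j$ if the rank of its response lies in $(\lfloor (j-1)N/R\rfloor,\lfloor jN/R\rfloor]$. The raw estimate $\hat I$ is the mutual information of the observed table of $(s,i')$. Extending Miller (1955), Panzeri and Treves subtract
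$$C_1=\frac1{2N}\Big\{\sum_s\tilde R_s-\tilde R-(S-1)\Big\},$$
where $\tilde R_s,\tilde R\in[1,R]$ are estimated numbers of relevant bins. We use only the bounds $-R/(2N)\le C_1\le SR/(2N)$.

For an estimator $T$, possibly randomized, write $\mathrm{Err}(T)$, $\mathrm{Bias}(T)$ and $\mathrm{Sd}(T)$ for the suprema, over response distributions, of its root mean square error, absolute bias and standard deviation. The letters $c,C$ denote positive absolute constants. Put
$$\delta=\frac R{\sqrt N},\qquad 
\varepsilon=\begin{cases}\delta\log(e/\delta)&\delta\le1\\ 1&\delta>1.\end{cases}$$

For bins fixed in advance, the problem is well understood. Paninski (2003) established the limitations of the classical corrections, and Valiant and Valiant (2011), Jiao *et al* (2015) and Wu and Yang (2016) found optimal entropy estimators. In the random design with $N\ge SR/\log(SR)$, these measure the information with error
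$$O\Big(\frac{SR}{N\log(SR)}+\frac{\log(SR)}{\sqrt N}\Big).\tag{1}$$

Work on data-dependent bins has addressed other questions. Moore (1971) treated the null distribution of chi-square statistics with random cell boundaries. Darbellay and Vajda (1999), Wang *et al* (2005) and Silva and Narayanan (2010) studied convergence to the unbinned information or divergence of a fixed distribution. Closest to our upper bound are the estimates of Reshef *et al* (2016) for the change in information when a grid is displaced. We know of no earlier minimax bound for $I_R$ that reflects the uncertainty of the edges.

Our lower bound on the bias uses polynomial approximation of a non-smooth functional, an idea developed by Lepski *et al* (1999) and Cai and Low (2011). That such bias can be costly or impossible to remove is known from Doss and Sethuraman (1989) and Hirano and Porter (2012).

## 3. The worst-case error

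We state the results here and give the proofs in the appendices.

### 3.1. The order of the error

**Theorem 1.**

(a) *Every estimator satisfies $\mathrm{Err}(T)\ge c\varepsilon$.*

(b) *If $S\le\sqrt N$ and $\delta\le1$, both $\hat I$ and $\hat I-C_1$ have $\mathrm{Err}\le C\varepsilon$.*

The condition $S\le\sqrt N$ is the requirement $N_s\ge S$ proposed by Panzeri and Treves.

The difference from (1) has a simple cause. The quantiles are known only to within about $N^{-1/2}$, which is a fraction $\delta$ of a bin. Errors at different edges are strongly correlated, so they need not average out. Contaminating a pure bin by a fraction $\delta$ changes its entropy by about $\delta\log(1/\delta)$.

### 3.2. How much of the bias can be subtracted

One might accept a larger variance in exchange for a smaller systematic error. The next result gives the rate of exchange.

**Theorem 2.** *There is an absolute constant $K_0\ge2$ such that the following hold for $K_0\le K\le1/\delta$.*

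(a) *If $\mathrm{Sd}(T)\le K\varepsilon$, then $\mathrm{Bias}(T)\ge c\varepsilon/\sqrt{\log K}$.*

(b) *If $S\le\delta^{-1/2}$, some estimator has $\mathrm{Err}(T)\le K\varepsilon$ and $\mathrm{Bias}(T)\le C\varepsilon/\sqrt{\log K}$.*

Take $K=1/\delta$ in (a) and $K=\delta^{-1/2}$ in (b). For fixed $S$ and small $\delta$, the least worst-case bias among estimators with $\mathrm{Sd}\le1$ is then of order $\delta\sqrt{\log(1/\delta)}$. If $R$ is also fixed, this is of order $\sqrt{(\log N)/N}$. With known edges, even the uncorrected estimate has bias $O(1/N)$.

### 3.3. The leading constants

**Theorem 3.** *Let $S$ and $R$ be even, with $S\le\sqrt N$, $R\to\infty$ and $\delta\to0$. For $T=\hat I$ and for $T=\hat I-C_1$,*
$$\mathrm{Bias}(T)\sim\sqrt{\pi/32}\;\varepsilon,\qquad \mathrm{Err}(T)\sim\sqrt{7/60}\;\varepsilon .$$
*Every estimator satisfies $\mathrm{Err}(T)\ge(1-o(1))\,\varepsilon/\sqrt{12}$.*

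In this regime no method can reduce the worst-case error below $\sqrt{5/7}\approx0.845$ times that of the raw estimate. We have not determined where the optimal constant lies between $\sqrt{1/12}$ and $\sqrt{7/60}$.

## 4. The error for codes of limited complexity

The difficult distributions are those whose message changes many times along the response axis. Let $\pi(u)=(\pi_s(u))_s$ be the posterior distribution of the stimulus. Its *variation* is the supremum of $\frac12\sum_l\|\pi(u_{l+1})-\pi(u_l)\|_1$ over increasing sequences $(u_l)$.

**Theorem 4.** *In the random design, let $\delta\le1$ and $4\le V\le R$, and restrict attention to posteriors of variation at most $V$. Every estimator has worst-case root mean square error at least*
$$cV\log(e/\delta)/\sqrt N .$$
*That of $\hat I$ and $\hat I-C_1$ is at most $C\{V\log(e/\delta)/\sqrt N+SR/N\}$.*

For a simple code, the additional error is therefore within a logarithm of ordinary sampling noise. The full effect in theorem 1 appears when the variation is comparable to the number of bins.

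## 5. How many equipopulated bins can be used?

By theorem 1, when $N_s\ge S$ the worst-case error can tend to zero if and only if
$$R=o\big(\sqrt{SN_s}\big).$$
The choice $R=N_s$ gives $\delta=\sqrt{N_s/S}\ge1$. It therefore leaves a worst-case error bounded away from zero, whatever estimator is used.

For the usual estimator the loss appears even in the simplest example. Call a code *ideal* if different stimuli give responses in disjoint intervals. With $R=S$ the true bins lose nothing, and $I_R=I(s;r)=\log S$.

**Proposition 5.** *Consider an ideal code in the random design, with $R=S\to\infty$, $R$ dividing $N$, and $\delta\to\delta_0\in(0,\infty)$. Then*
$$\log S-\hat I\ \longrightarrow\ \int_0^1h\big(\{\delta_0B(u)\}\big)\,du$$
*in distribution, and the expectations converge. Here $B$ is a standard Brownian bridge and $\{\cdot\}$ denotes the fractional part.*

The design $N_s=R=S$ has $\delta_0=1$. The mean loss is then numerically about $0.47$ nats, or two thirds of a bit. Subtracting $C_1$ cannot restore it, since $C_1\ge-R/(2N)$.

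## 6. Conclusions

With known edges, the number of bins can grow slightly faster than the number of trials. With equipopulated bins, a guarantee valid for all distributions requires it to grow more slowly than the square root of that number, and bias correction does little to change this.

These are worst-case statements about scalar responses, and they do not contradict good performance on particular simulated distributions. The lower bounds for arbitrary estimators concern $I_R$, rather than the unbinned information. They show that the term $C_1$ alone cannot certify an equipopulated estimate. One must also check that $R/\sqrt N$ is small, or know something about the code.

## Appendix A. Upper bounds in theorems 1 and 3

Write $\|X\|=(EX^2)^{1/2}$. We begin with two elementary facts.

Let $X$ be a sum of independent Bernoulli variables with mean $\mu>0$, and put $\phi=X\log(X/\mu)-X+\mu\ge0$. For $\mu\ge1$ we have $\phi\le(X-\mu)^2/\mu$ and $E(X-\mu)^4\le3\mu^2+\mu$. For $\mu<1$ we have $\phi\le X^2+X\log(1/\mu)+1$, with $EX^2\le2\mu$ and $EX^4\le15$. In both cases $\|\phi\|\le C$. Summing over cells, the divergence $D$ of an empirical table from its mean satisfies
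$$\|D\|\le C\,\frac{\text{number of cells}}{\text{number of independent trials}}.\tag{A1}$$
Also, since $y\log^2y\le1$ on $[0,1]$, probability vectors $p,q$ satisfy
$$\sum p\log^2(p/q)\le1+\sum p\log_+^2(p/q).\tag{A2}$$

*Known edges.* Let $\hat I_0$ be the information in the observed table of $(s,i)$, and let $\iota(s,i)=\log(p(s|i)/p(s))\le\log R$. Then
$$\hat I_0=\frac1N\sum_t\iota(s_t,i_t)+D_{si}-D_s-D_i ,$$
where the last three terms are the divergences of the table and its margins from their means. The average has mean $I_R$, and $0\le D_s,D_i\le D_{si}$. Hence
$$\|\hat I_0-I_R\|\le\sqrt{E\iota^2/N}+CSR/N.\tag{A3}$$
By (A2) this is at most $C\delta$ when $S\le\sqrt N$.

*Displaced edges.* Assume $\delta\le1$. Let $\hat F$ be the empirical distribution function of $u$, and put
$$Y_j=\hat F(j/R)-\lfloor jN/R\rfloor/N,\qquad Z=\sum_{j=1}^{R-1}|Y_j|,\qquad M=R\max_j|Y_j|.$$
Both $i$ and $i'$ increase with the response. The fraction of trials for which exactly one of them is at most $j$ is therefore $|Y_j|$, and the empirical mean of $|i-i'|$ is $Z$. Each empirical bin holds a fraction at least $1/R-1/N\ge3/(4R)$ of the trials, so every trial has
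$$|i-i'|\le1+4M/3.\tag{A4}$$
With entropies taken under the empirical distribution,
$$|\hat I-\hat I_0|\le\max\{H(i|i'),H(i'|i)\}\le H(i-i')\le Z\log(3/\delta)+\delta.\tag{A5}$$
The last step bounds the entropy by the cross-entropy with the law on the integers proportional to $(\delta/3)^{|k|}$.

Since $\|Y_j\|\le1/(2\sqrt N)+1/N\le N^{-1/2}$, we have $\|Z\|\le\delta$. Also $|C_1|\le\delta/2$ when $S\le\sqrt N$. This proves theorem 1(b).

*Constants.* We have shown that $|T-I_R|$ is at most $Z\log(1/\delta)$ plus a term of norm $O(\delta)$. Up to rounding, $\sqrt N(Y_j,Y_k)$ is a normalized sum of independent, bounded, centred vectors. Let $G$ be a centred Gaussian vector with the covariance of $\sqrt NY$. The central limit theorem and bounded fourth moments give
$$\sqrt N\,E|Y_j|=E|G_j|+o(1),\qquad N\,E|Y_jY_k|=E|G_jG_k|+o(1).$$
These hold uniformly, because any sequence of the $2\times2$ covariance matrices has a convergent subsequence.

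In the random design $G$ has the law of $(B(j/R))_j$. In the balanced design its covariance is smaller by the covariance, over $s$, of the vector $(P(u\le j/R\mid s))_j$. Adding an independent Gaussian vector and applying Jensen's inequality shows that the first two moments of $\sum|G_j|$ are at most those of $\sum|B(j/R)|$. The upper bounds in theorem 3 now follow from (Shepp 1982)
$$E\int_0^1|B|=\sqrt{\pi/32},\qquad E\Big(\int_0^1|B|\Big)^2=7/60.\tag{A6}$$

## Appendix B. Lower bounds in theorems 1, 2 and 4

*A sliding code.* Put $k_0=\lfloor R/4\rfloor\ge R/7$ and fix an integer $1\le k\le k_0$. Divide the stimuli into two groups, the first of probability $a=\lfloor S/2\rfloor/S\in[1/3,1/2]$. Let $a_1,\dots,a_R$ consist of $k_0$ copies of $a$, then $k$ pairs $(0,2a)$, then copies of $a$. Set $a_0=a_{R+1}=a$.

In the base distribution $r$ is uniform on $[0,1]$. When $r$ lies in the $j$th of $R$ equal intervals, $s$ belongs to the first group with probability $a_j$, and is uniform within its group. The stimuli are equiprobable because the $a_j$ average to $a$.

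Let $J_-$ and $J_+$ be the initial and final stretches on which $a_j=a$. Each has length at least $1/7$, and every stimulus has response density one on them. Put
$$\xi=\mathbf 1_{J_-}/|J_-|-\mathbf 1_{J_+}/|J_+| .$$
For $|x|\le1/2$, multiply each conditional response density by $1+x\xi/R$. This moves mass between the two ends and shifts the central pattern by $x/R$ in the coordinate $u$.

In true bin $j$ the first group now has probability $(1-|x|)a_j+|x|a_{j'}$, where $j'=j-\operatorname{sign}x$. Since $\sum_jh(a_{j'})=\sum_jh(a_j)$, the loss $\ell(x)=I_R(0)-I_R(x)$ equals
$$\frac1R\sum_j\Big[h\big((1-|x|)a_j+|x|a_{j'}\big)-(1-|x|)h(a_j)-|x|h(a_{j'})\Big].$$
Each bracket lies in $[0,h(|x|)]$, and at most $2k+1$ are non-zero. When $a_j=0$, concavity of $-y\log y$ shows that the bracket is at least $a_{j'}|x|\log(1/|x|)\ge h(|x|)/6$. Therefore
$$\frac{k}{6R}h(|x|)\le\ell(x)\le\frac{3k}Rh(|x|).\tag{B1}$$

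**Lemma B.** *Suppose $T$ has absolute bias at most $b$ on this family and standard deviation $\sigma$ at $x=0$. For every integer $n\ge1$,*
$$b+2^{-n}\sigma\ge c\,\frac kR\,h(A/n),\qquad A=\min\{\delta\sqrt n/13,\ 1/2\}.$$

*Proof.* The likelihood ratio with respect to $x=0$ is
$$\prod_t\big(1+x\xi(r_t)/R\big)=\sum_d(x/R)^de_d ,$$
where $e_d$ is the elementary symmetric polynomial in the $\xi(r_t)$. At $x=0$, whatever the stimuli, the $\xi(r_t)$ are independent with mean zero and variance at most 14. Thus $Ee_d=0$ and $Ee_d^2\le(14N)^d/d!$ for $d\ge1$.

Write $E_xT=\sum_d\beta_dx^d$. For $d>n$, the Cauchy–Schwarz inequality gives
$$|\beta_d|A^d\le\sigma\Big(\frac{14eA^2}{d\delta^2}\Big)^{d/2}\le2^{-d}\sigma .$$
Truncating the sum, we obtain a polynomial $q$ of degree at most $n$ with $|q-\ell|\le b':=b+2^{-n}\sigma$ on $[-A,A]$.

Put $\eta=(k/R)h(A/n)$ and $Q(y)=q(A\sin y)$. By (B1) and concavity of $h$,
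$$|Q(y)|\le b'+3\eta(1+n|y|)\qquad(y\in\mathbb R).$$
Fix a Schwartz function $W$ whose Fourier transform equals one on $[-1,1]$. Since $Q$ is a trigonometric polynomial of degree at most $n$,
$$Q''(y)=n^2\int Q(y-v/n)W''(v)\,dv .$$
Hence $|Q''|\le Cn^2(b'+\eta)$ on $[-1/n,1/n]$. For $0<\tau\le1$, use $\sin(\tau/n)\ge\tau/(2n)$, concavity of $h$ and the lower bound in (B1) to obtain
$$\tau\eta/6-4b'\le Q(\tau/n)+Q(-\tau/n)-2Q(0)\le C\tau^2(b'+\eta).$$
A sufficiently small absolute $\tau$ gives $b'\ge c\eta$. ∎

Taking $k=k_0$ and $n=1$ proves theorem 1(a). The posterior has variation at most $2k+1$, so $k=\lfloor V/4\rfloor$ and $n=1$ prove the lower bound in theorem 4.

For theorem 2(a), take $k=k_0$ and $n=\lceil C_2\log K\rceil$. Since $A/n\ge\delta/(13n)$, the right side of the lemma is at least $c\varepsilon/n$. For a large absolute $C_2$, the term $2^{-n}\sigma\le2^{-n}K\varepsilon$ is at most half of this, and so $b\ge c\,h(A/n)$. Finally, $K\le1/\delta$ implies $\delta\sqrt n\le C$. Hence $A/n\ge c\delta/\sqrt n$ and $b\ge c\varepsilon/\sqrt n$, as required.

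## Appendix C. Lower bounds in theorem 3, and the ideal code

*An alternating code.* Divide the stimuli into two equal groups. Let $r$ be uniform on $[0,1]$, let the group $g$ be the parity of $\lceil Rr\rceil$, and let $s$ be uniform within its group. Then $I_R=\log2$. Under the empirical distribution,
$$I_R-\hat I\ge H(g|i')-I(s;i'|g).\tag{C1}$$

Given the sorted responses, each count in the table of $(s,i')$ is binomial or hypergeometric, so its variance is at most its mean. The term $I(s;i'|g)$ is at most the divergence of the table from this conditional mean. Bounding divergence by chi-square gives $E\,I(s;i'|g)\le SR/N\le\delta$.

By Donsker's theorem, $\sqrt N(\hat F(u)-u)$ converges to $B$. In the balanced design one applies it to the two groups separately; their distribution functions are within $1/R$ of the identity. Thus $M/\delta$ is bounded in probability, and $Z/\delta\to\int|B|$ in distribution.

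When $M\le1/4$, (A4) gives $|i-i'|\le1$. Every misplaced trial then has the opposite parity to its empirical bin. Such trials make up a fraction at most $3M$ of any bin, and a fraction $Z$ of the sample. Therefore
$$H(g|i')\ge Z\log\frac1{3M}.$$
It follows that $(I_R-\hat I)/\varepsilon$ is bounded below by a non-negative variable converging in distribution to $\int|B|$, less a term tending to zero in mean. Fatou's lemma and (A6) give the stated bias and error. Subtracting $C_1=O(\delta)$ changes neither.

*Arbitrary estimators.* In the alternating code, multiply the density on the $j$th interval by $1+\theta\zeta_j$, where
$$\zeta_{2l-1}=\zeta_{2l}=1-(4l-2)/R,\qquad0\le\theta\le\Theta/\sqrt N$$
and $\Theta$ is fixed. The $\zeta_j$ sum to zero over each parity, so the stimuli remain equiprobable. For every stimulus, one trial has Fisher information $1/3+o(1)$.

The $j$th boundary moves to the quantile $j/R+\theta v_j$, where $v_j=R^{-1}\sum_{l\le j}\zeta_l\in[0,1]$ and $\sum_jv_j\sim R/6$. Consequently
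$$I_R(\theta)=\log2-\frac1R\sum_{j<R}h(R\theta v_j)=\log2-\theta\log(1/\delta)\sum_jv_j+O_\Theta(\delta).$$

The van Trees inequality (Gill and Levit 1995), with a squared cosine prior, states the following. On a parameter interval of length $d$ with total Fisher information at most $\mathcal J$, every estimator has worst-case mean square error at least $(\mathcal J+4\pi^2/d^2)^{-1}$. Converting $T$ affinely into an estimator of $\theta$ gives
$$\liminf\frac{\mathrm{Err}(T)}\varepsilon\ge\frac16\Big(\frac13+\frac{4\pi^2}{\Theta^2}\Big)^{-1/2}.$$
Letting $\Theta\to\infty$ completes theorem 3.

*Proof of proposition 5.* Number the stimuli in order of their responses, and put $\alpha(u)=\sqrt N(\hat F(u)-u)$. Measure ranks in units of $N/R$. The empirical bins are then unit intervals, and stimulus $s$ occupies
$$\big(s-1+\delta\alpha((s-1)/R),\ s+\delta\alpha(s/R)\big].$$
By Donsker's theorem these lengths tend to one, uniformly in probability. Since $H(i')=\log R$,
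$$\log S-\hat I=H(i'|s)=\frac1R\sum_sh\big(\{\delta\alpha(s/R)\}\big)+o_P(1).$$
The function $h(\{\cdot\})$ is continuous, so convergence in distribution follows.

The table has fewer than $2R$ occupied cells, whence $0\le H(i'|s)\le\log2+D_s$. By (A1) these variables are uniformly integrable, and their expectations converge. ∎

## Appendix D. The estimator in theorem 2(b)

We combine windows of ranks with signed weights, so that on average each edge is located more sharply than any single order statistic allows. Let $\gamma_k(t)=t^{k-1}e^{-t}/(k-1)!$.

**Lemma D.** *Let $L\ge1$ and $a\ge16L$. There are probabilities $\nu_k^a$ and real weights $\kappa_k^a$, indexed by the integers $k\ge a/2$, such that:*

1. *$\sum_k(\kappa^a_k)^2/\nu^a_k\le Ce^{9L}$;*
2. *$q^a=\sum_k\kappa_k^a\gamma_k$ is a probability density with $\int|t-a|\,q^a(t)\,dt\le C\sqrt{a/L}$;*
3. *$\int(t-a)^2\sum_k\nu_k^a\gamma_k(t)\,dt\le Ca$.*

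*Proof.* Put $d=\lceil a/2\rceil$ and $\nu_k=\binom{k-1}{d-1}2^{-k}$. Let $G(t)=2^{-d}t^{d-1}e^{-t/2}/(d-1)!$. Expanding $e^{(1/2+\mathrm i\omega)t}$ gives
$$G(t)e^{\mathrm i\omega t}=\sum_{k\ge d}\nu_k(1+2\mathrm i\omega)^{k-d}\gamma_k(t).\tag{D1}$$
The case $\omega=0$ proves property 3.

Let $\Omega=\sqrt{L/a}$, and let $\omega$ be a sum of four independent uniform variables on $[-\Omega/4,\Omega/4]$. Then $Ee^{\mathrm i\omega y}=\rho(\Omega y)$, where $\rho(y)=(\sin(y/4)/(y/4))^4$. Define
$$q^a(t)=\frac{G(t)\rho(\Omega(t-a))}{\mathcal N},\qquad 
\kappa_k=\frac{\nu_k}{\mathcal N}E\big[e^{-\mathrm i\omega a}(1+2\mathrm i\omega)^{k-d}\big],$$
where $\mathcal N$ normalizes $q^a$. The weights are real by symmetry, and (D1) gives $q^a=\sum\kappa_k\gamma_k$.

By Stirling's formula, $G\le C/\sqrt a$ everywhere and $G\ge c/\sqrt a$ for $|t-a|\le\sqrt a$. Hence $\mathcal N\ge c/\sqrt L$ and $q^a(t)\le C\Omega\rho(\Omega(t-a))$, which proves property 2. Finally,
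$$\sum_k\kappa_k^2/\nu_k\le CL\sum_k\nu_k(1+4\Omega^2)^{k-d}=CL(1-4\Omega^2)^{-d}\le CLe^{8L}.\qquad∎$$

In particular, the weights are absolutely summable and sum to one. For $a=0$, let $\nu^0$, $\kappa^0$ and $q^0$ be unit masses at zero.

*Construction.* Set $L=(\log K)/18$, so that $e^{9L}=\sqrt K\le\delta^{-1/2}$. Put $n=N/2$ and $m=n/R\ge2/\delta^2$. For large $K_0$ we have $L\ge1$ and $m\ge16L$.

Retain a Poisson number of trials with mean $n$. In the balanced design, instead retain an independent Poisson number with mean $n/S$ for each stimulus. For now, suppose that enough trials are always available.

In the coordinate $t=nu$, the retained trials form a unit-rate Poisson process on $[0,n]$, labelled by their stimuli. Sort the labels by response and append an infinite sequence of independent uniform labels. This amounts to continuing the process beyond $n$ with a uniform posterior. Denote its points by $\Gamma_1<\Gamma_2<\cdots$, and set $\Gamma_0=0$.

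Let $H_{k,l}$ be the empirical entropy of the labels with ranks $k+1,\dots,k+l-1$. The estimator is
$$T=\log S-\frac1R\sum_{j=0}^{R-1}\sum_{k,l}\kappa_k^{jm}\kappa_l^mH_{k,l}.$$

*Two estimates.* Let $f(t,w)$ be the entropy of the posterior averaged over $[t,t+w]$. Then $I_R=\log S-R^{-1}\sum_jf(jm,m)$.

Given $\Gamma_k=t$ and $\Gamma_{k+l}=t+w$, the unordered labels in between form an independent sample from that averaged posterior, of size $l-1\ge m/4$. The difference $H_{k,l}-f(t,w)$ is a centred average, of variance at most $\log^2(e+S)/(l-1)$, minus a divergence controlled by (A1). Since $S\le\delta^{-1/2}$, its conditional mean is $O(\delta^{3/2})$ and its conditional norm is $O(\varepsilon)$.

Next put $x=(|t-jm|+|w-m|)/m$. The posteriors averaged over $[t,t+w]$ and $[jm,jm+m]$ are at total variation distance $z\le x$. By coupling and Fano's inequality, their entropies differ by at most $z\log S+h(z)$. Since $h(z)\le z\log(1/y)+y$ for $0<y\le1$,
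$$|f(t,w)-f(jm,m)|\le x\log(S/y)+y.\tag{D2}$$

*Bias.* By property 1, $\sum_{k,l}|\kappa_k^{jm}\kappa_l^m|\le C\sqrt K$. The conditional biases therefore contribute at most $C\sqrt K\delta^{3/2}\le C\delta$.

The variables $\Gamma_k$ and $\Gamma_{k+l}-\Gamma_k$ are independent, with densities $\gamma_k$ and $\gamma_l$ (a unit mass at zero when $k=0$). The remaining part of the expectation of the $j$th term is thus the integral of $f$ against the *probability* measure $q^{jm}\otimes q^m$. Under this measure $Ex\le C\sqrt{n/L}/m\le C\delta/\sqrt L$. Applying (D2) with $y=\delta/\sqrt L$, and using $L\le\log(1/\delta)$, we obtain
$$|ET-I_R|\le C\delta+C\varepsilon/\sqrt L\le C'\varepsilon/\sqrt L .$$

*Error.* If $(k,l)$ is drawn from $\nu^{jm}\otimes\nu^m$, property 3 gives $Ex^2\le C\delta^2$. By (D2) with $y=\delta$,
$$\sum_{k,l}\nu_k^{jm}\nu_l^m\|H_{k,l}-f(jm,m)\|^2\le C\varepsilon^2 .$$
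The triangle inequality, Cauchy–Schwarz and property 1 now give $\|T-I_R\|\le C\sqrt K\varepsilon$.

Finally, output zero if the Poisson numbers exceed the available trials. This has probability at most $Se^{-cN/S}$, where $N/S\ge\delta^{-3/2}$. Since $|T|\le C/\delta$, it changes the bias and the error by $O(\delta)$. For large $K_0$ the total error is at most $K\varepsilon$. ∎

## Appendix E. The upper bound in theorem 4

We have $\sum_s\sup_u\pi_s(u)\le1+2V$ and $\iota(s,i)\le\log(S\sup_u\pi_s(u))$. By (A2) and $\log_+^2y\le y$, it follows that $E\iota^2\le2+2V$. In view of (A3) and the bound on $C_1$, it remains to bound
$$\hat I-\hat I_0=I(s;i'|i)-I(s;i|i').$$
Each term has the form $I(s;J'|J)$. Here $J$ is a cell of one partition of the trials, and $J'$ is one of the at most $2R$ occupied cells of their common refinement.

Condition on the responses. The labels are then independent, with laws $\pi(u_t)$. Let $n_J,n_{J'}$ be the cell sizes and $\pi_J,\pi_{J'}$ the averages of these laws over the cells. Replacing the empirical law of $s$ given $J$ by $\pi_J$ can only increase the divergence, so
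$$I(s;J'|J)\le D+\frac1N\sum_t\log\frac{\pi_{J'}(s_t)}{\pi_J(s_t)},\tag{E1}$$
where $\|D\|\le CSR/N$ by (A1).

We have $\pi_{J'}/\pi_J\le n_J/n_{J'}$. By (A2), the conditional variance of the average in (E1) is at most $N^{-2}\sum_{J'}2n_J$. By (A4) each $J$ contains at most $C(1+M)$ cells $J'$, so this variance is at most $C(1+M)/N$.

The conditional mean of the average is the conditional information of the mean table. Put $v_J=1-\sum_s\min_{t\in J}\pi_s(u_t)$, so that $\sum_Jv_J\le2V$. Within $J$, a label can be generated with probability $1-v_J$ from a law common to all its trials. The conditional mean is therefore at most
$$\sum_Jv_J\frac{n_J}NH_J ,$$
where $H_J$ is the empirical entropy of $i-i'$ within $J$.

At most $2MN/R$ trials of $J$ have $i\ne i'$, and $n_J/N\le2(1+M)/R$. Using (A4) and the cross-entropy bound from (A5),
$$\frac{n_J}NH_J\le\frac{C(1+M)}R\big(M\log(3/\delta)+\delta\big).$$
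The inequality $P(\sup_u|\hat F(u)-u|>z)\le2e^{-2Nz^2}$ (Massart 1990) gives $EM^4\le C\delta^4$. The conditional mean thus has norm at most $CV\varepsilon/R=CV\log(e/\delta)/\sqrt N$, which also dominates the contribution of the variance. ∎
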